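\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Retr}{\mathrm{R}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dz}{\,\mathrm{d}z}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HTGD}{\mathtt{HTGD}}
\newcommand{\aref}[1]{A\ref{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
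\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A\ignorespaces}

\title{Acceleration without memory\\for non-convex optimization on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Riemannian gradient descent with Armijo backtracking is an accelerated method, provided each line search starts from an independent, heavy-tailed random step-size.
If the cost function has Lipschitz gradient and Hessian, then for any fixed $\delta\in(0,1/4]$ the method finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-7/4-\delta/2})$ expected queries.
No first-order method can improve on the exponent $7/4$.
The iterates form a Markov chain on the manifold: there is no momentum, schedule, counter or restart.
The cost decreases at every step, and the only problem parameter the method uses is the Lipschitz constant of the gradient.
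To our knowledge, no memoryless method was known to beat $\epsilon^{-2}$, even in Euclidean space.
Our bound holds on every complete Riemannian manifold, and it depends on neither dimension nor curvature.
In contrast, we show that a natural class of deterministic memoryless step-size rules cannot accelerate.
\end{abstract}

\section{Introduction}

Let $\calM$ be a Riemannian manifold. We study the problem
\begin{align}
\min_{x\in\calM} f(x), \tag{P}\label{eq:P}
\end{align}
where $f$ is bounded below and has two continuous derivatives, but need not be convex.
Our target is an \emph{$\epsilon$-FOCP} (approximate first-order critical point), that is, a point $x$ with $\|\grad f(x)\|\le\epsilon$.

The textbook algorithm for~\eqref{eq:P} is gradient descent with Armijo backtracking \citep{armijo,AMS}.
It takes $O(\epsilon^{-2})$ iterations when the gradient is Lipschitz continuous \citep{BAC}.
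A Lipschitz continuous Hessian does not improve this worst case \citep{CGT}.
It does help other algorithms.
In Euclidean space, momentum methods then need only about $\epsilon^{-7/4}$ queries \citep{CDHS,JNJ,LL}, which is optimal among first-order methods in high dimension \citep{zhou,zhang}.

\citet{CB} brought that rate to manifolds.
The obstacle is that momentum is a tangent vector which must survive a change of tangent space.
Their algorithms avoid this by spending many iterations in one tangent space, on the pullback $f\circ\Exp_x$.
This requires derivatives of the exponential map, together with bounds on the curvature of $\calM$ and on its covariant derivative.
They ask whether curvature can be removed from the complexity, and whether there is an accelerated method on manifolds simple enough to be practical.

Recent Euclidean work replaces momentum by a schedule of step-sizes \citep{LZZ,HJ}.
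Such methods still coordinate their iterations: they follow a carefully ordered schedule through an epoch, and they monitor that epoch to decide when to intervene.
Call a method \emph{memoryless} if each iteration evaluates one gradient and hands nothing to the next iteration except the new point.
A memoryless method has nothing to transport, so it is as easy to state on a manifold as in $\reals^d$.
This leads us to ask:
\begin{quote}
\emph{Does acceleration in non-convex optimization require any memory at all?}
\end{quote}

We show that it does not, up to an arbitrarily small loss in the exponent.
It is enough to change one line of the textbook algorithm.
Fix $\delta\in(0,1/4]$, let $L$ be a Lipschitz constant for the gradient, and start each backtracking search from the step-size
\begin{align}
\xi=\frac{\delta^2}{L}\,U^{-1/(1/2+\delta)},\qquad U\sim\mathrm{Uniform}(0,1), \label{eq:trial}
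\end{align}
drawn afresh at every iteration.
We call the result $\HTGD$, for \emph{heavy-tailed gradient descent}.

Here is the mechanism, informally.
Put $a=1/2+\delta$.
To accelerate, we need steps of size $\tau\approx1/\sqrt{\rho\epsilon}$, where $\rho$ is the Lipschitz constant of the Hessian.
One is proposed about every $(L\tau)^a$ iterations.
The line search rejects it unless the gradient has little weight on the large eigenvalues of the Hessian.
A step of size $\eta$ multiplies the component at eigenvalue $\lambda$ by $1-\eta\lambda$.
This factor is often large, but its logarithm has negative mean under~\eqref{eq:trial} because $a>1/2$.
We show that the line search, although it distorts the law of the steps, preserves this damping at the eigenvalues which cause rejections.
The nonlinearity of $f$ keeps exciting those eigenvalues, but it has a total budget of only $O(\epsilon)$ for doing so before $f$ has decreased substantially.
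That pays for about $\sqrt{\lambda\tau}$ disturbances at eigenvalue $\lambda$, each lasting about $(L/\lambda)^a$ iterations.
Their combined duration is at most $(L\tau)^a$, again because $a>1/2$.

We state the main results under the following assumption (see Section~\ref{sec:tools} for definitions).

\begin{assumption}\label{assu:intrinsic}
The manifold $\calM$ is complete.
The function $f$ is lower-bounded by $\flow$, its gradient is $L$-Lipschitz continuous and its Hessian is $\rho$-Lipschitz continuous, with $L,\rho>0$.
\end{assumption}

Throughout, $C$ denotes a universal constant and $C_\delta$ denotes a quantity of the form $\delta^{-C/\delta}$. Both may change from line to line.

\subsection*{Main results}

Let $T_\epsilon$ be the first index $k$ such that the iterate $x_k$ of $\HTGD$ is an $\epsilon$-FOCP.

\begin{theorem}\label{thm:main}
Assume \aref{assu:intrinsic}, and run $\HTGD$ with the exponential map from any $x_0\in\calM$.
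For all $\epsilon>0$ and $\Delta_f\ge\max\big(f(x_0)-\flow,\sqrt{\epsilon^3/\rho}\big)$,
\begin{align*}
\E\,T_\epsilon\le C_\delta\,\frac{\Delta_f L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\,\kappa^{\delta},\qquad\text{where }\kappa=\frac{L}{\sqrt{\rho\epsilon}}.
\end{align*}
Each iteration uses one gradient and, in expectation, at most five evaluations of $f$ and of the exponential map.
\end{theorem}

The algorithm knows neither $\rho$ nor $\epsilon$, so the same iterates satisfy this bound for all accuracies.
Section~\ref{sec:focp} has a version for general retractions.

\begin{remark}
For large $\kappa$, the choice $\delta=\sqrt{\log\log\kappa/\log\kappa}$ gives $C_\delta\kappa^\delta\le\exp(C\sqrt{\log\kappa\log\log\kappa})$, hence a complexity of $\epsilon^{-7/4-o(1)}$.
Also, if $B$ denotes the bound in the theorem, then $\Prob\{T_\epsilon>2m\lceil B\rceil\}\le2^{-m}$ for all integers $m\ge1$.
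Indeed, since $f$ decreases, the theorem and Markov's inequality apply anew from each iterate.
\end{remark}

Without any change, the algorithm also benefits from additional structure.

\begin{corollary}\label{cor:structure}
In the setting of Theorem~\ref{thm:main}, let $\flow=\inf f$ and $\Delta=f(x_0)-\flow>\epsilon$.
Let $S_\epsilon$ be the first $k$ with $f(x_k)-\flow\le\epsilon$, and let $\mathcal{X}=\{x:f(x)\le f(x_0)\}$.
\begin{enumerate}
\item If $\|\grad f\|^2\ge2\mu(f-\flow)$ on $\mathcal{X}$ for some $\mu>0$, then
\[
\E\,S_\epsilon\le C_\delta\Big(\frac L\mu\Big)^{1/2+\delta}\bigg[\log\frac{2\Delta}{\epsilon}+\Big(\frac{\rho^2\Delta}{\mu^3}\Big)^{1/8}\bigg].
\]
\item If $f$ is geodesically convex and each point of $\mathcal{X}$ is within distance $R$ of a minimizer, then
\[
\E\,S_\epsilon\le C_\delta\Big(\frac{LR^2}{\epsilon}\Big)^{1/2+\delta}\Big(1+\frac{\rho R^3}{\epsilon}\Big)^{1/4-\delta/2}.
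\]
\end{enumerate}
\end{corollary}

Randomness is essential in the following sense.
Consider gradient descent in $\reals^2$ with a step-size $\varphi(G,r)>0$, where $G$ is the norm of the current gradient and $r$ is its Rayleigh quotient for the current Hessian.
Assume that $\varphi$ is continuous in $r\in[0,L]$, and that $r\varphi(G,r)\le2$, meaning the step does not increase the quadratic model.
This covers constant step-sizes up to $2/L$, as well as Cauchy steps and their relaxations capped at any large value.

\begin{proposition}\label{prop:lower}
For every such rule, all $\rho,\epsilon>0$ and all $\Delta\ge C\max(\epsilon^2/L,\sqrt{\epsilon^3/\rho})$, there exist $x_0$ and a convex $f\colon\reals^2\to\reals$ satisfying \aref{assu:intrinsic} with $f(x_0)-\flow\le\Delta$ such that the method needs at least $L\Delta/(16\epsilon^2)$ iterations to reach an $\epsilon$-FOCP.
\end{proposition}

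\subsection*{Related literature}

The closest results are those of \citet{LZZ} and \citet{HJ}.
They show that Euclidean gradient descent with deterministic, scheduled and clipped step-sizes finds an $\epsilon$-FOCP in $\tilde O(\epsilon^{-7/4})$ and $O(\epsilon^{-7/4})$ gradient evaluations, respectively.
Thus, the discovery that momentum is unnecessary is theirs, and their rates do not suffer our loss of $\delta/2$.
Scheduled steps for convex functions with Lipschitz Hessian are studied by \citet{LZZ} and in \citep{unknown}.
Our contribution is to show that the schedule is unnecessary too, on any complete manifold.

Acceleration by step-sizes goes back to the Chebyshev steps of \citet{young} for quadratics.
Their stability depends strongly on their order \citep{LF,AGZ}.
For general smooth convex functions, \citet{APsilver} obtain the rate $\epsilon^{-0.786\ldots}$ with the silver schedule, and that exponent is optimal among predetermined nonnegative schedules \citep{YL}.
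\citet{park} study silver steps on manifolds.
With a Lipschitz Hessian, the second part of Corollary~\ref{cor:structure} has exponent $3/4+\delta/2$, which is smaller when $\delta\le1/14$.

\citet{RS} observed that random relaxation speeds up steepest descent.
Step-sizes whose reciprocals follow the arcsine law give the accelerated asymptotic rate on convex quadratics \citep{PZ,kalousek} and on separable strongly convex functions \citep{APrandom}.
We take from these works the idea of averaging $\log|1-\eta\lambda|$ over a random step.
The law~\eqref{eq:trial} has a slightly lighter tail than theirs.
What we add is control of how this averaging interacts with a line search and with a changing, indefinite Hessian, uniformly in the dimension.
Randomness also appears in the accelerated method of \citet{hermant}, which keeps a momentum variable.

On manifolds, cubic regularization has a curvature-free iteration complexity, using Hessians \citep{ABBC}.
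\citet{CB} suggest that finite differences within that method might lead to curvature-free first-order acceleration.
Theorem~\ref{thm:main} answers their question on curvature by another route, for first-order points and up to the loss of $\delta$.
Our one geometric device is classical: we roll the manifold along the trajectory, as in Cartan's development of curves \citep{KN}.

\section{Riemannian tools and regularity along a step}\label{sec:tools}

We refer to \citet{boumal} for background.
A \emph{retraction} is a smooth map $\Retr\colon\T\calM\to\calM$ such that each curve $c(t)=\Retr_x(ts)$ has $c(0)=x$ and $c'(0)=s$.
For the exponential map $\Exp$, these curves are geodesics.
Let $P_{x,s}$ denote parallel transport along $c$ from $x$ to $y=\Retr_x(s)$.
It is a linear isometry.
The gradient is \emph{$L$-Lipschitz continuous} and the Hessian is \emph{$\rho$-Lipschitz continuous} if, with $\Retr=\Exp$ and for all $(x,s)$,
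\begin{align*}
\|P_{x,s}^*\grad f(y)-\grad f(x)\|&\le L\|s\|,&
\|P_{x,s}^*\Hess f(y)P_{x,s}-\Hess f(x)\|&\le\rho\|s\|.
\end{align*}
The first condition implies $\|\Hess f\|\le L$ everywhere.

The analysis uses the following inequalities about a single step, where $g=\grad f(x)$ and $\hat\rho$ is a constant:
\begin{align}
f(y)-f(x)-\inner gs&\le\tfrac L2\|s\|^2,\label{eq:quad}\\
\big|f(y)-f(x)-\inner gs-\tfrac12\inner s{\Hess f(x)[s]}\big|&\le\hat\rho\|s\|^2\big(\|s\|+\|g\|/L\big),\label{eq:value}\\
\|P_{x,s}^*\grad f(y)-g-\Hess f(x)[s]\|&\le\hat\rho\|s\|^2,\label{eq:gradient}\\
\|P_{x,s}^*\Hess f(y)P_{x,s}-\Hess f(x)\|&\le\hat\rho\|s\|.\label{eq:hessian}
\end{align}

\begin{proposition}\label{prop:retraction}
Assume \aref{assu:intrinsic}.
\begin{enumerate}
\item If $\Retr=\Exp$, then \eqref{eq:quad}--\eqref{eq:hessian} hold for all $(x,s)$ with $\hat\rho=\rho$.
\item Suppose the curves of $\Retr$ have intrinsic acceleration $\|c''(t)\|\le b\|s\|^2$ on $[0,1]$ whenever $b\|s\|\le1$.
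Then \eqref{eq:value}--\eqref{eq:hessian} hold with $\hat\rho=2\rho+bL$ whenever $\hat\rho\|s\|\le L$.
\end{enumerate}
\end{proposition}

These are standard Taylor estimates. We include a proof in Appendix~\ref{app:retraction}.

\section{Assumptions and parameters for $\HTGD$}\label{sec:assumptions}

From now on we work with a retraction $\Retr$ and the following assumption.

\begin{assumption}\label{assu:general}
The function $f$ is twice continuously differentiable, with $f\ge\flow$ and $\|\Hess f\|\le L$.
Inequality~\eqref{eq:quad} holds for all $(x,s)\in\T\calM$.
For some $\hat\rho>0$, inequalities \eqref{eq:value}--\eqref{eq:hessian} hold whenever $\hat\rho\|s\|\le L$.
\end{assumption}

By Proposition~\ref{prop:retraction}, \aref{assu:intrinsic} implies \aref{assu:general} with $\Retr=\Exp$ and $\hat\rho=\rho$.
On a compact manifold, \aref{assu:general} holds with some constants for every retraction and every $C^3$ function.
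(For~\eqref{eq:quad}, use Taylor's theorem when $\|s\|\le1$, and boundedness of $f$ and $\grad f$ otherwise.)

\begin{algorithm}[t]
\caption{$\HTGD(x_0)$ with $x_0\in\calM$ and parameters $L>0$, $\delta\in(0,1/4]$}\label{algo}
\begin{algorithmic}[1]
\For{$k=0,1,2,\ldots$}
\State Draw $\xi_k$ as in~\eqref{eq:trial}, independently of the past, and set $\eta_k\gets\xi_k$
\While{$f(\Retr_{x_k}(-\eta_k\grad f(x_k)))>f(x_k)-\frac{\eta_k}{2}\|\grad f(x_k)\|^2$}\Comment{Armijo test}
\State $\eta_k\gets\eta_k/2$
\EndWhile
\State $x_{k+1}=\Retr_{x_k}(-\eta_k\grad f(x_k))$
\EndFor
\end{algorithmic}
\end{algorithm}

The method is listed as Algorithm~\ref{algo}.
Its trial step-sizes have the Pareto law
\begin{align*}
\Prob\{\xi_k\ge t\}=\Big(\frac{\delta^2}{Lt}\Big)^a\quad\text{for }t\ge\frac{\delta^2}{L},\qquad\text{with } a=\frac12+\delta\in\Big(\frac12,\frac34\Big].
\end{align*}
We write $\calF_k$ for the $\sigma$-algebra generated by $\xi_0,\ldots,\xi_{k-1}$.
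By~\eqref{eq:quad}, all step-sizes up to $1/L$ pass the Armijo test. Hence
\begin{align}
\frac{\delta^2}{L}\le\eta_k\le\xi_k\qquad\text{and}\qquad f(x_k)-f(x_{k+1})\ge\frac{\eta_k}{2}\|\grad f(x_k)\|^2.\label{eq:basic}
\end{align}
For the same reason, iteration $k$ tests at most $2+\log_2(L\xi_k/\delta^2)$ step-sizes.
That bound is independent of $\calF_k$ and has mean $2+1/(a\log2)<5$.

\section{Random gradient steps within one phase}\label{sec:phase}

For the analysis only, we divide the iterations into phases.
The \emph{phase} with parameters $(\epsilon,\tau)$ starting at $x_0$ has length
\begin{align*}
N=\min\big\{k:\|\grad f(x_k)\|\le\epsilon\ \text{ or }\ D_k\ge\tau\epsilon^2\big\},\qquad D_k=\sum_{i<k}\eta_i\|\grad f(x_i)\|^2.
\end{align*}
We call it \emph{productive} if $D_N\ge\tau\epsilon^2$.
By~\eqref{eq:basic}, a productive phase decreases $f$ by at least $\tau\epsilon^2/2$, and every phase satisfies
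\begin{align}
N\le1+L\tau/\delta^2.\label{eq:crude}
\end{align}
Our aim is to replace $L\tau$ by $(L\tau)^a$ in expectation.
This section provides four lemmas to that end, with proofs in Appendix~\ref{app:phase}.
They all assume \aref{assu:general} and
\begin{align}
\epsilon<\|\grad f(x_0)\|\le2\epsilon,\qquad L\tau\ge1,\qquad\hat\rho\tau^2\epsilon\le\delta/64.\label{eq:standing}
\end{align}

Let $s_k=-\eta_k\grad f(x_k)$.
Define isometries $Q_k\colon\T_{x_0}\calM\to\T_{x_k}\calM$ by $Q_0=I$ and $Q_{k+1}=P_{x_k,s_k}Q_k$.
They let us read the trajectory in the single vector space $\T_{x_0}\calM$:
\begin{align*}
g_k=Q_k^*\grad f(x_k),\qquad H_k=Q_k^*\Hess f(x_k)Q_k,\qquad H=H_0.
\end{align*}
There, the gradients follow the recursion for a fixed quadratic, up to errors of bounded total size.
It is convenient to count the initial gradient as one of the errors.

\begin{lemma}[Rolled dynamics]\label{lem:rolled}
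For $k<N$ we have $\|H_k-H\|\le\hat\rho\tau\epsilon$.
Moreover, the vectors $e_{-1}=g_0$ and $e_i=g_{i+1}-(I-\eta_iH)g_i$ satisfy $\sum_{i=-1}^{N-2}\|e_i\|\le3\epsilon$.
\end{lemma}

For $k<N$, define the $\calF_k$-measurable quantities
\begin{align*}
r_k=\frac{\inner{g_k}{Hg_k}}{\|g_k\|^2}\qquad\text{and}\qquad\bar\eta_k=\frac{\tau\epsilon^2}{\|g_k\|^2}<\tau.
\end{align*}
Step $k$ is \emph{long} if $\eta_k\ge\bar\eta_k$, and \emph{short} otherwise.
A long step ends the phase.
The next lemma says that, as far as short steps are concerned, the Armijo test is nearly the condition $\eta r_k\le1$.

\begin{lemma}[The line search]\label{lem:search}
Let $k<N$.
\begin{enumerate}
\item If $\xi_kr_k\le1-\delta/4$, then $\eta_k=\xi_k$ or step $k$ is long.
\item If step $k$ is short, then $\eta_kr_k\le1+\delta/4$.
\item If $r_k\le1/(4\tau)$ and $\xi_k\ge\tau$, then step $k$ is long.
\end{enumerate}
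\end{lemma}

The trial step-sizes have infinite mean, so we measure damping with a small fractional moment.
The following lemma covers all eigenvalues that are not much smaller than $r_k$.
These are the ones which can be responsible for a large value of $r_k$.

\begin{lemma}[Damping survives the line search]\label{lem:damping}
There is a universal $c\in(0,1]$ such that the following holds with $q=c\delta$ and $\gamma=q\delta^3/2$.
Let $0<\mu\le L$ and $\lambda\in[\mu/2,\mu]$.
On the event $\{k<N,\ r_k<2\mu\}$,
\begin{align*}
\E\Big[\,|1-\eta_k\lambda|^q\,\one\{\text{step $k$ is short}\}\ \Big|\ \calF_k,\ \xi_k\ge\delta^2/\mu\Big]\le1-\gamma.
\end{align*}
\end{lemma}

Since $q<2$, summing such estimates over eigenvectors would cost a factor depending on the dimension.
We avoid this with an inequality for polynomials, which handles a whole band of eigenvalues at once.
The errors $e_i$ may depend on the past in any way.

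\begin{lemma}[Time lost to one band]\label{lem:band}
Let $0<\mu\le L$, $\omega=(\mu/L)^a$ and $\theta>0$.
Let $\Pi$ be the spectral projector of $H$ for the interval $(\mu/2,\mu]$.
Let $M$ be the number of indices $k<N$ such that $r_k<2\mu$ and $\|\Pi g_k\|\ge\theta$. Then
\begin{align*}
\E M\le\frac{17}{\gamma^3\omega}\,(1+\omega\,\E N)^{1-q}\Big(\frac{3\epsilon}{\theta}\Big)^q.
\end{align*}
\end{lemma}

\section{First-order critical points}\label{sec:focp}

We now state the general form of our main result.
It rests on one proposition about the expected length of a phase, which comes later in this section.

\begin{theorem}\label{thm:general}
Assume \aref{assu:general}.
For all $\epsilon>0$ and all positive $\Delta\ge f(x_0)-\flow$, the iterates of $\HTGD(x_0)$ satisfy
\begin{align}
\E\,T_\epsilon\le C_\delta\Big(\frac{L\Delta}{\epsilon^2}\Big)^{a}\bigg[1+\Big(\frac{\Delta\sqrt{\hat\rho}}{\epsilon^{3/2}}\Big)^{1-a}\bigg].\label{eq:general}
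\end{align}
\end{theorem}

\begin{proof}
Let $\tau=\min\big(\sqrt{\delta/(64\hat\rho\epsilon)},\,\Delta/\epsilon^2\big)$. It suffices to show that
\begin{align}
\E\,T_\epsilon\le C_\delta\,(L\tau)^a\frac{\Delta}{\tau\epsilon^2}.\label{eq:goal}
\end{align}
By~\eqref{eq:basic} we always have $T_\epsilon\le2L\Delta/(\delta^2\epsilon^2)$, which implies~\eqref{eq:goal} if $L\tau<1$.
So assume $L\tau\ge1$.

Divide the first $T_\epsilon$ iterations into consecutive phases.
If phase $i$ starts at a point with gradient norm $G>\epsilon$, give it the parameters
\begin{align*}
\epsilon_i=\max(\epsilon,G/2)\qquad\text{and}\qquad\tau_i=\tau\sqrt{\epsilon/\epsilon_i}.
\end{align*}
Then $\epsilon_i<G\le2\epsilon_i$, $\hat\rho\tau_i^2\epsilon_i\le\delta/64$ and $\tau_i\epsilon_i^2\ge\tau\epsilon^2$.
No phase runs past $T_\epsilon$, because $\epsilon_i\ge\epsilon$.
If $L\tau_i<\delta^2$, then by~\eqref{eq:basic} the phase has length one and is productive.
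Otherwise, Proposition~\ref{prop:phase} below applies, by the strong Markov property.
With $K_\delta\ge1$ the constant in that proposition, the expected length of phase $i$ given its past is therefore at most
\begin{align*}
b_i=K_\delta(L\tau)^a(\epsilon/\epsilon_i)^{a/2}+\one\{L\tau_i<\delta^2\}.
\end{align*}
Thus $\E\,T_\epsilon\le\E\sum_ib_i$. We bound this sum deterministically.

There are at most $2\Delta/(\tau\epsilon^2)$ productive phases.
Cutting after each of them splits the phases into at most $1+2\Delta/(\tau\epsilon^2)\le3\Delta/(\tau\epsilon^2)$ groups.
Suppose phase $i$ is not the last in its group.
Then it ends with gradient norm in $(\epsilon,\epsilon_i]$, so that $\epsilon_i>\epsilon$ and $\epsilon_{i+1}\le\max(\epsilon,\epsilon_i/2)$.
It also has $L\tau_i\ge\delta^2$.
As $a/2\ge1/4$, the sum of $b_i$ over one group is at most
\begin{align*}
K_\delta(L\tau)^a\Big(1+\sum_{m\ge0}2^{-m/4}\Big)+1\le9K_\delta(L\tau)^a.
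\end{align*}
This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:structure}]
We may take $\hat\rho=\rho$.
For the theorem, use~\eqref{eq:general} with $\Delta=\Delta_f$, in which case the second term in the bracket is at least one.
Function evaluations were counted in Section~\ref{sec:assumptions}.

For the corollary, suppose the current gap $f(x_k)-\flow$ is at most $h$.
In the first case, a gradient norm of at most $\sqrt{\mu h}$ implies a gap of at most $h/2$.
In the second case, so does a gradient norm of at most $h/(2R)$, because convexity gives $f-\flow\le R\|\grad f\|$ on $\mathcal{X}$.
By~\eqref{eq:general}, the expected time to reach a gap of $h/2$ is at most
\begin{align*}
C_\delta\Big(\frac L\mu\Big)^a\bigg[1+\Big(\frac{\rho^2h}{\mu^3}\Big)^{(1-a)/4}\bigg]
\qquad\text{and}\qquad
C_\delta\Big(\frac{LR^2}{h}\Big)^a\bigg[1+\Big(\frac{\rho R^3}{h}\Big)^{(1-a)/2}\bigg],
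\end{align*}
respectively.
Sum over those $h\in\{\Delta,\Delta/2,\Delta/4,\ldots\}$ which exceed $\epsilon$, and use $1/4\le1-a\le1/2$.
\end{proof}

It remains to bound the length of a phase.
At each iteration, either a large trial step-size would end the phase, or some band of eigenvalues is in the way.
Lemma~\ref{lem:band} bounds the time spent in the second situation by a sublinear function of $\E N$ itself.

\begin{proposition}[Length of a phase]\label{prop:phase}
Assume \aref{assu:general}.
If $\epsilon<\|\grad f(x_0)\|\le2\epsilon$, $L\tau\ge\delta^2$ and $\hat\rho\tau^2\epsilon\le\delta/64$, then the phase with parameters $(\epsilon,\tau)$ satisfies $\E N\le K_\delta(L\tau)^a$, with $K_\delta=\delta^{-C/\delta}$.
\end{proposition}

\begin{proof}
If $L\tau<1$, then~\eqref{eq:crude} gives $N\le2\delta^{-2}\le2\delta^{-4}(L\tau)^a$.
Thus we may assume~\eqref{eq:standing}.
Write $n=\E N$, which is finite by~\eqref{eq:crude}, and $\Lambda=(L\tau)^a$.
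We may also assume $n\ge8\Lambda$.

Call an iteration $k<N$ \emph{free} if $r_k\le1/(4\tau)$, and \emph{blocked} otherwise.
This is determined by $\calF_k$.
By part~3 of Lemma~\ref{lem:search}, at most one free iteration has $\xi_k\ge\tau$.
Hence the expected number of free iterations is at most $1/\Prob\{\xi_0\ge\tau\}\le\delta^{-2}\Lambda$.

To count blocked iterations, let $\mu_j=2^{-j}L$ and $u_j=\mu_j\tau$, where $j$ ranges over the nonnegative integers such that $u_j>1/8$.
Summing a geometric series, we find
\begin{align}
\sum_ju_j^{-t}\le\frac{8^t}{1-2^{-t}}\le\frac3t\qquad\text{for }0<t\le\frac14.\label{eq:geometric}
\end{align}
Let $\Pi_j$, $\omega_j$ and $M_j$ be as in Lemma~\ref{lem:band}, with $\mu=\mu_j$ and threshold
\begin{align*}
\theta_j=\epsilon\,\sqrt{\delta/24}\;u_j^{-(1+\delta)/2}.
\end{align*}
By~\eqref{eq:geometric}, these thresholds satisfy $\sum_j\mu_j\theta_j^2\le\epsilon^2/(8\tau)$.

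Suppose iteration $k$ is blocked.
The eigenvalues of $H$ up to $r_k/2$ contribute at most half of $\inner{g_k}{Hg_k}=r_k\|g_k\|^2$.
Every larger eigenvalue exceeds $1/(8\tau)$, so it lies in one of the bands $(\mu_j/2,\mu_j]$, and that band has $r_k<2\mu_j$.
Therefore
\begin{align*}
\sum_{j\,:\,r_k<2\mu_j}\mu_j\|\Pi_jg_k\|^2\ge\frac{r_k}{2}\|g_k\|^2>\frac{\epsilon^2}{8\tau}\ge\sum_j\mu_j\theta_j^2.
\end{align*}
It follows that $k$ is counted in at least one $M_j$.

We have $\omega_j=u_j^a/\Lambda$, so $\omega_jn\ge8u_j^a\ge1$.
Lemma~\ref{lem:band} now gives
\begin{align*}
\E M_j\le\frac{34}{\gamma^3}\,n\Big(\frac{3\epsilon}{\theta_j\omega_jn}\Big)^q
=\frac{34}{\gamma^3}\,n\Big(\frac\Lambda n\Big)^q\Big(\frac{216}{\delta}\Big)^{q/2}u_j^{-q\delta/2}.
\end{align*}
Since $q\le\delta\le1/4$, the factor $(216/\delta)^{q/2}$ is at most $3$.
Sum over $j$ using~\eqref{eq:geometric}, recall $q=c\delta$ and $\gamma=q\delta^3/2$, and add the free iterations to obtain
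\begin{align*}
n\le\delta^{-2}\Lambda+C\delta^{-14}\,n\,(\Lambda/n)^q.
\end{align*}
One of the two terms on the right is at least $n/2$.
Hence $n\le2\delta^{-2}\Lambda$ or $n\le(2C\delta^{-14})^{1/q}\Lambda$, and both bounds have the announced form.
\end{proof}

\section{Discussion of the main results}

\subsection*{About geometry}

Curvature measures the discrepancy between transports along different paths.
Our proof follows a single path, and it never needs a chart or the distance between two non-consecutive iterates.
This is why no curvature bound appears.
We do note, with \citet[\S3]{CB}, that \aref{assu:intrinsic} is not unrelated to curvature.
For smooth $f$, the Ricci identity bounds the action of the curvature tensor on $\grad f$ by $2\rho$.
Theorem~\ref{thm:main} shows that no further price is due.

The algorithm itself never computes a transport.
For example, equip $\reals^d$ with a metric $G(x)$ and the retraction $\Retr_x(s)=x+s$.
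Then $\HTGD$ is preconditioned gradient descent along $-G(x)^{-1}\nabla f(x)$.
Under \aref{assu:general} it is accelerated without ever differentiating the preconditioner.

\subsection*{About optimization results}

Accelerated non-convex methods usually include a safeguard, such as a restart or a procedure that exploits negative eigenvalues of the Hessian.
Here the Armijo test is the only safeguard.
Negative eigenvalues lower $r_k$, which makes large steps easier to accept.
Their only other role in the proof is through the errors $e_i$, and those are paid for by the decrease that the test enforces.

If the Hessian is not Lipschitz continuous, \eqref{eq:basic} still gives $T_\epsilon\le2L\Delta/(\delta^2\epsilon^2)$ on every run.
Thus, for fixed $\delta$, the classical guarantee is retained up to a constant.
In the other direction, the first part of Corollary~\ref{cor:structure} gives a linear rate governed by $(L/\mu)^{1/2+\delta}$ although the method is not told $\mu$.

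Proposition~\ref{prop:lower}, proved in Appendix~\ref{app:lower}, is an instance of the zigzagging analyzed by \citet{akaike}.
A continuous deterministic rule can be held on an orbit where one large eigenvalue is never damped.
Lemma~\ref{lem:damping} rules out such orbits for $\HTGD$.
We make no claim about discontinuous deterministic rules.

\section{Conclusions and perspectives}

Gradient descent with Armijo backtracking and independent random trial step-sizes comes arbitrarily close to the optimal exponent $7/4$, on every complete Riemannian manifold.
Acceleration therefore requires no coordination between iterations beyond what the current point already carries.

The result has limitations.
We lose $\epsilon^{-o(1)}$ compared with the best methods that have memory, and we do not know whether this is necessary.
The constant $C_\delta$ from our proof is large, and we have not studied numerical performance.
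The method also needs an upper bound on $L$, which ordinary backtracking does not.

Finally, \citet{CB} also compute approximate second-order critical points, which we do not.
Step-sizes alone cannot do so from every initial point, since the method does not move from a saddle point.
It is natural to ask:
\begin{quote}
\emph{Does $\HTGD$ with small perturbations escape saddle points at the accelerated rate, with no dependence on curvature?}
\end{quote}
The usual arguments compare two nearby trajectories.
That brings back both curvature and the discontinuity of the line search, so a new idea seems to be needed.

\appendix

\section{Proof from Section~\ref{sec:tools} about retractions}\label{app:retraction}

\begin{proof}[Proof of Proposition~\ref{prop:retraction}]
Let $v(t)$, $g(t)$ and $H(t)$ be $c'(t)$, $\grad f(c(t))$ and $\Hess f(c(t))$, transported back to $\T_x\calM$ along $c$.
Then $g'(t)=H(t)v(t)$ and $(f\circ c)'(t)=\inner{g(t)}{v(t)}$.
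For a geodesic, $v(t)=s$ and $\|H(t)-H(0)\|\le\rho t\|s\|$, and the first claim follows by integration.

For the second claim, $\hat\rho\|s\|\le L$ implies $b\|s\|\le1$.
Thus $\|v(t)-s\|\le bt\|s\|^2$ and $\|v(t)\|\le2\|s\|$.
Approximating $c$ by broken geodesics shows that $\|H(t)-H(0)\|$ is at most $\rho$ times the length of $c|_{[0,t]}$, hence at most $2\rho t\|s\|$.
This gives~\eqref{eq:hessian}.
Next, $\|g'(t)-H(0)s\|\le(2\rho+bL)t\|s\|^2$, so
\[
\|g(t)-g(0)-tH(0)s\|\le\hat\rho t^2\|s\|^2/2.
\]
This gives~\eqref{eq:gradient}.
Finally, $\|g(t)\|\le\|g(0)\|+2Lt\|s\|$, so
\[
\big|\inner{g(t)}{v(t)}-\inner{g(0)+tH(0)s}{s}\big|\le(\hat\rho/2+2bL)t^2\|s\|^3+bt\|g(0)\|\|s\|^2.
\]
Integrate over $[0,1]$ and use $bL\le\hat\rho$ to get~\eqref{eq:value}.
\end{proof}

\section{Proofs from Section~\ref{sec:phase} about one phase}\label{app:phase}

By~\eqref{eq:standing}, every tangent vector with $\|s\|\le2\tau\epsilon$ has $\hat\rho\|s\|\le1/\tau\le L$.
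Hence \eqref{eq:value}--\eqref{eq:hessian} apply to all such vectors.

\begin{proof}[Proof of Lemma~\ref{lem:rolled}]
Let $\ell_k=\sum_{i<k}\|s_i\|$.
Gradient norms exceed $\epsilon$ before time $N$, so $\ell_k\le D_k/\epsilon<\tau\epsilon$ for $k<N$.
For $i\le N-2$, inequalities~\eqref{eq:hessian} and~\eqref{eq:gradient}, read through $Q_i$, give
\[
\|H_{i+1}-H_i\|\le\hat\rho\|s_i\|\qquad\text{and}\qquad\|g_{i+1}-g_i+\eta_iH_ig_i\|\le\hat\rho\|s_i\|^2.
\]
The first implies $\|H_k-H\|\le\hat\rho\ell_k\le\hat\rho\tau\epsilon$ for $k<N$.
The second then implies $\|e_i\|\le\hat\rho\|s_i\|^2+\hat\rho\ell_i\|s_i\|=\hat\rho\ell_{i+1}\|s_i\|$.
Therefore $\sum_{i=0}^{N-2}\|e_i\|\le\hat\rho\tau^2\epsilon^2\le\epsilon$. Add $\|e_{-1}\|\le2\epsilon$ to conclude.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Consider $0<\eta\le2\bar\eta_k$ and $s=-\eta\,\grad f(x_k)$.
Then $\eta\le2\tau$ and $\|s\|\le2\tau\epsilon$.
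By~\eqref{eq:value} and Lemma~\ref{lem:rolled},
\[
f(\Retr_{x_k}(s))-f(x_k)+\frac\eta2\|g_k\|^2=\frac\eta2\|g_k\|^2\,(\eta r_k-1+\zeta),
\]
where
\[
|\zeta|\le\eta\|H_k-H\|+2\hat\rho\eta\|s\|+2\hat\rho\|s\|/L\le14\hat\rho\tau^2\epsilon\le\delta/4.
\]
Thus, a step-size $\eta\le2\bar\eta_k$ passes the Armijo test if $\eta r_k\le1-\delta/4$, and fails it if $\eta r_k>1+\delta/4$.
This proves part~2, and also part~1 when $\xi_k\le\bar\eta_k$.

If $\xi_k>\bar\eta_k$, then the sequence $\xi_k,\xi_k/2,\xi_k/4,\ldots$ has an element $\eta$ in $(\bar\eta_k,2\bar\eta_k]$.
Under the hypothesis of part~1, $\eta r_k\le\max(0,\xi_kr_k)\le1-\delta/4$.
Under the hypothesis of part~3, $\eta r_k\le1/2$.
In both cases $\eta$ passes the test.
The search stops at $\eta$ or earlier, so the step is long.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:damping}]
Condition on $\calF_k$ and on $\xi_k\ge\delta^2/\mu$.
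Then $Z=\xi_k\lambda$ has density $az_0^az^{-1-a}$ on $[z_0,\infty)$, where $z_0=\delta^2\lambda/\mu\in[\delta^2/2,\delta^2]$.
Let $F=|1-\eta_k\lambda|\,\one\{\text{step $k$ is short}\}$.
We must show that $\E F^q\le1-\gamma$.
There are two cases.
In the first, the line search excludes every short step that would amplify $\lambda$.
In the second, it admits nearly every trial that damps $\lambda$.

\medskip\noindent\emph{Case 1: $r_k>(1+\delta/4)\lambda/2$.}
By part~2 of Lemma~\ref{lem:search}, a short step has $\eta_k\lambda<2$. Hence $F\le1$.
With probability $1-2^{-a}\ge1/4$ we have $Z\le2z_0\le1/8$.
Since $r_k<2\mu\le4\lambda$, this implies $\xi_kr_k\le1/2$, and part~1 of Lemma~\ref{lem:search} gives $F\le1-z_0$.
As $(1-z_0)^q\le1-qz_0$, we get
\[
\E F^q\le1-qz_0/4\le1-q\delta^2/8\le1-\gamma.
\]

\noindent\emph{Case 2: $r_k\le(1+\delta/4)\lambda/2$.}
If $Z\le2-\delta$, then $\xi_kr_k\le(1-\delta/2)(1+\delta/4)\le1-\delta/4$, so $F\le|1-Z|$ by part~1 of Lemma~\ref{lem:search}.
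For any $Z$, we have $F\le\max(1,Z-1)$ because $\eta_k\le\xi_k$.
Thus $F\le\phi(Z)$, where $\phi(z)=1$ on $(2-\delta,2)$ and $\phi(z)=|1-z|$ elsewhere.

Integration by parts and Euler's principal value integral give
\[
\int_0^\infty\frac{\log|1-z|}{z^{1+a}}\dz=\frac1a\,\mathrm{p.v.}\!\int_0^\infty\frac{z^{-a}}{z-1}\dz=\frac\pi a\cot(\pi a)=-\frac\pi a\tan(\pi\delta)\le-13\delta.
\]
We lose the damping from two intervals.
Using $z_0\le\delta^2\le1/16$, $1-a\ge1/4$ and $\delta^{-2\delta}\le2$,
\[
\int_0^{z_0}\frac{|\log(1-z)|}{z^{1+a}}\dz\le\frac{16}{15}\,\frac{\delta^{1-2\delta}}{1-a}\le9\delta,
\qquad
\int_{2-\delta}^2\frac{|\log(z-1)|}{z^{1+a}}\dz\le\frac43\delta^2\le\delta.
\]
Therefore $\int_{z_0}^\infty z^{-1-a}\log\phi(z)\dz\le-3\delta$.

Choose a universal $C_0\ge1$ such that, for all $a\in[1/2,3/4]$,
\[
\int_0^\infty\frac{(\log|1-z|)^2\max(1,|1-z|^{1/4})}{z^{1+a}}\dz\le C_0.
\]
Set $c=1/C_0$, so that $q=\delta/C_0\le1/4$.
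Apply $e^v-1\le v+\frac12v^2\max(1,e^v)$ with $v=q\log\phi(z)$ to obtain
\[
\E F^q-1\le az_0^a\big(-3q\delta+\tfrac12C_0q^2\big)\le-2az_0^a\,q\delta\le-q\delta^3/2.
\]
The last step uses $az_0^a\ge z_0/2\ge\delta^2/4$.
\end{proof}

The next proof uses the inequality of A.~A.~Markov \citep[Ch.~5]{BE}.
It states that a real polynomial $p$ of degree at most $l$ satisfies $\|p'\|_J\le2l^2\|p\|_J/|J|$ on any compact interval $J$, where $\|\cdot\|_J$ is the supremum norm.
For $l\ge1$, it follows that $|p|\ge\|p\|_J/2$ on a subinterval of length $|J|/(4l^2)$ next to a maximizer of $|p|$.
Hence, for $0<q\le1$,
\begin{align}
\|p\|_J^q\le\frac{8l^2}{|J|}\int_J|p(\lambda)|^q\,\mathrm{d}\lambda.\label{eq:markov}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Let $J=[\mu/2,\mu]$.
Call iteration $k$ a \emph{hit} if $k<N$, $r_k<2\mu$ and $\xi_k\ge\delta^2/\mu$.
The first two conditions are determined by $\calF_k$.
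The third is independent of $\calF_k$ and has probability $\omega$.
Let $k_1<\cdots<k_\nu$ be the hits, so that $\E\nu\le\omega\,\E N$.

\medskip\noindent\emph{Step 1: only hits can amplify the band.}
Suppose $k\le N-2$ is not a hit. Step $k$ is short, since it does not end the phase.
If $r_k\ge2\mu$, then $\eta_k\le1/\mu$ by part~2 of Lemma~\ref{lem:search}.
Otherwise, $\eta_k\le\xi_k<\delta^2/\mu$.
Either way, $|1-\eta_k\lambda|\le1$ for all $\lambda\in J$.

\medskip\noindent\emph{Step 2: grouping the errors between hits.}
For $m\ge0$, let $E_m$ be the sum of $\|e_i\|$ over those $i\in\{-1,\ldots,N-2\}$ for which exactly $m$ hits occur at indices up to and including $i$.
Then $E_m=0$ for $m>\nu$, and $\sum_mE_m\le3\epsilon$ by Lemma~\ref{lem:rolled}.
The inequalities of H\"older and Jensen give
\begin{align}
\E\sum_mE_m^q\le(3\epsilon)^q\,\E(1+\nu)^{1-q}\le(3\epsilon)^q(1+\omega\,\E N)^{1-q}.\label{eq:budget}
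\end{align}
Let $\chi_l$ be the indicator that $\nu\ge l$ and that steps $k_1,\ldots,k_l$ are all short.
For $0\le m\le l$, define
\[
p_{m,l}(\lambda)=\chi_l\prod_{i=m+1}^l(1-\eta_{k_i}\lambda)\qquad\text{and}\qquad A_l=\sum_{m=0}^lE_m\|p_{m,l}\|_J,
\]
with $p_{m,l}=0$ when $\chi_l=0$.
By definition of the errors,
\[
\Pi g_k=\sum_{i=-1}^{k-1}\ \prod_{i<i'<k}(I-\eta_{i'}H)\,\Pi e_i.
\]
Apply this at $k=k_{l+1}$.
All earlier steps are short, so $\chi_l=1$.
By the spectral theorem and Step~1, we may discard the factors that are not hits. Thus
\begin{align}
\|\Pi g_{k_{l+1}}\|\le A_l\qquad\text{whenever }\nu\ge l+1.\label{eq:amplitude}
\end{align}

\noindent\emph{Step 3: moments.}
Fix $m\ge0$ and $\lambda\in J$, and let $Y_l=E_m^q|p_{m,l}(\lambda)|^q$ for $l\ge m$.
Take $l>m$.
The event $\{\nu\ge l,\,k_l=k\}$ is the intersection of $\{\xi_k\ge\delta^2/\mu\}$ with an $\calF_k$-measurable subset of $\{k<N,\,r_k<2\mu\}$.
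On that event, $Y_{l-1}$ coincides with an $\calF_k$-measurable variable, because $E_m$ only involves errors $e_i$ with $i<k_{m+1}\le k$.
Apply Lemma~\ref{lem:damping} and sum over $k$ to get $\E Y_l\le(1-\gamma)\E Y_{l-1}$.
Hence $\E Y_l\le(1-\gamma)^{l-m}\E E_m^q$.

Now average over $\lambda\in J$.
Since $p_{m,l}$ has degree at most $l-m$, inequality~\eqref{eq:markov} yields
\[
\E\big[E_m^q\|p_{m,l}\|_J^q\big]\le8(l-m)^2(1-\gamma)^{l-m}\,\E E_m^q\qquad\text{for }l>m.
\]
We also have $\|p_{m,m}\|_J\le1$.
Using subadditivity of $t\mapsto t^q$ and $\sum_{i\ge1}i^2(1-\gamma)^i\le2/\gamma^3$, we conclude that
\begin{align}
\sum_{l\ge0}\E A_l^q\le\frac{17}{\gamma^3}\,\E\sum_mE_m^q.\label{eq:moments}
\end{align}

\noindent\emph{Step 4: counting.}
Whether $k$ is counted in $M$ is determined by $\calF_k$.
Given that it is, $k$ is a hit with probability $\omega$.
With~\eqref{eq:amplitude}, this gives
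\[
\omega\,\E M=\E\,\#\{\text{hits }k:\|\Pi g_k\|\ge\theta\}\le\sum_{l\ge0}\Prob\{A_l\ge\theta\}\le\theta^{-q}\sum_{l\ge0}\E A_l^q.
\]
Conclude with~\eqref{eq:moments} and~\eqref{eq:budget}.
\end{proof}

\section{Proof of the lower bound for deterministic rules}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $G=2\epsilon$.
If $\varphi(G,0)\le2/L$, set $r=0$.
Otherwise, since $\varphi(G,L)\le2/L$, continuity provides $r\in(0,L]$ with $\varphi(G,r)=2/L$.

Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.
Define
\[
f(u,v)=h(u)+\frac L2v^2,\qquad h'(u)=-G\sqrt{1-r/L}\;\psi\Big(\frac{u-u_*}{w}\Big),\qquad u_*=\frac{\Delta}{4\epsilon}.
\]
Take $w$ to be a large enough universal multiple of $\max(\epsilon/L,\sqrt{\epsilon/\rho})$.
Then $0\le h''\le L$ and $|h'''|\le\rho$, so $f$ is convex and satisfies \aref{assu:intrinsic} with $\flow=\inf f$.
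Start at $x_0=(0,v_0)$ with $Lv_0=G\sqrt{r/L}$.
The initial gap is at most $2\epsilon(u_*+w)+2\epsilon^2/L$, which is at most $\Delta$ by the assumption on $\Delta$.

At every point $(u,\pm v_0)$ with $u\le u_*$, the gradient has norm $G$ and Rayleigh quotient $r$.
If $r>0$, the step-size is $2/L$, so the step changes the sign of $v$.
If $r=0$, then $v$ stays zero.
In both cases $u$ increases by at most $4\epsilon/L$.
Hence the gradient norm is $2\epsilon$ at all iterates with $k\le u_*L/(4\epsilon)=L\Delta/(16\epsilon^2)$.
\end{proof}

\end{document}
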